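# Pricing Supply Chain Contracts against a Robust Retailer: Polylogarithmic Regret and the Cost of Lot Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier who sells to a data-driven retailer faces a response curve that moves with every new demand observation. Zhao, Zhu and Haskell bound the supplier's dynamic regret for several retailer policies and leave lower bounds open. Their weakest guarantee, $\tilde O(T^{11/12})$, is for a retailer who uses distributionally robust optimization over a $\phi$-divergence ball. We determine the regret against this retailer up to logarithmic factors.

We give a pricing policy with regret $O(\log^6T)$ for every bounded demand distribution that has at least two support points below the supplier's optimal quantities. Demand may be discrete, continuous or mixed, and the optimum need not be unique. If orders are rounded down to multiples of a lot size $h$, the minimax regret is $\tilde\Theta(1+(hT)^{1/3})$. Neither robustness nor the support condition can be dropped: without either one, there are instances on which every policy has regret $\Omega(T^{1/3})$.

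For managers, the message is that a cautious retailer discloses his data through his orders. On the same market, an arbitrarily small amount of robustness reduces the supplier's loss from polynomial to polylogarithmic.

## 1. Introduction

Retailers often compute their orders from demand data that their suppliers cannot see. The best wholesale price then depends on a private sample, and it changes as the sample grows.

Zhao, Zhu and Haskell (2022), henceforth ZZH, compare the supplier (she) with a clairvoyant who can predict how the retailer (he) will respond in each period. They bound her regret through the total variation of his beliefs. One of their main examples is a retailer who uses distributionally robust optimization (DRO). Their Theorem 6 gives $\tilde O(T^{11/12})$ for Kullback–Leibler and $\chi^2$ balls, and states $\tilde O(T^{2/3})$ or $\tilde O(T^{3/4})$ for Hellinger balls. For sample average approximation (SAA) they obtain $\tilde O(T^{2/3})$ or $\tilde O(T^{3/4})$. These bounds suggest that robustness can only hurt the supplier.

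Two obstacles stand in the way of a much smaller regret.

1. **Expensive Overshooting:** When demand has gaps in its support, the best price lies at the edge of a steep drop in the order. The edge moves randomly by about $1/t$ in period $t$. Following a vertical drop of this kind costs $\Omega(T^{1/3})$.
2. **Competing Quantities:** Many quantities may be almost equally profitable, so the best one can keep changing.

This leads to our main question: *How much profit must the supplier lose because a robust retailer is still learning?*

### 1.1. Our Contributions

1. We identify two properties of robust orders (Lemma 1). The highest price at which the retailer buys a given quantity, multiplied by $t$, is an integer minus a slowly moving offset. Also, each relevant drop in the order is a ramp, and the ramp is about $t$ times wider than the offset's movement in one period. Together they let the supplier read the integer at a cost of about $1/t$.
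2. We give a policy $\pi_{\text{CLIMB}}$ with regret $O(\log^6T+(hT)^{1/3}\log^2T)$ (Theorem 1). The model of ZZH is the case $h=0$. The policy does not know the demand distribution, its support, the divergence or the constant in the radius.
3. We prove a lower bound of $\Omega(\log T+(hT)^{1/3})$, even for a supplier who knows all of these (Theorem 2). The bound rises to $\Omega(T^{1/3})$ if the radius is zero, or if only one support point lies below the optimal quantity.

Our policy is designed for DRO retailers, whereas those of ZZH apply to any retailer with bounded variation. We do not determine the exact power of the logarithm.

### 1.2. Related Works

**Learning Wholesale Contracts:** ZZH is the closest work. Cesa-Bianchi et al. (2022) assume a density bounded away from zero and a unique equilibrium. They obtain $O(\log T)$ regret against a retailer who knows the distribution, and $\tilde O(T^{2/3})$ relative to the equilibrium profit against one who learns it. Our price sweep is a one-sided relative of the Piyavskii–Shubert method that they use. Writing the supplier's profit as a function of quantity follows Lariviere and Porteus (2001).

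**Pricing against a Moving Buyer:** For one buyer whose value has total variation $V$, Feng and Rezaeimoghadam (2026) obtain $\tilde O(1+\sqrt{VT})$ and show that deterministic policies cannot do better. For a random walk with step $\epsilon$, Paes Leme et al. (2021) show that the optimal loss per period is $\tilde\Theta(\epsilon^{2/3})$, which corresponds to $T^{1/3}$ at $\epsilon=1/T$. Our cube-root lower bound adapts their argument. Our upper bound is below both rates. Mansourifard et al. (2017) study Markovian tracking with asymmetric costs and observations.

**Expansions in DRO:** Small divergence balls are known to act as variance penalties (Lam 2016, Gotoh et al. 2018, Duchi et al. 2021). Lemma 1 is a version of this expansion for the derivative of the robust revenue, with Lipschitz control of the remainder.

**Optimizing Random Functions:** Revisiting an option after a time proportional to its squared gap appears in Slivkins and Upfal (2008). Grill et al. (2018) use the fact that a Brownian path has few near-maximizers. We prove an analogue for empirical processes with arbitrary drift, in the spirit of the isolation lemma of Mulmuley et al. (1987).

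### 1.3. Organization

Section 2 gives the model and Section 3 describes the robust retailer's orders. Section 4 presents the policy and outlines its analysis. Section 5 gives the lower bounds, and Section 6 concludes. The remaining proofs are in the Electronic Companion.

## 2. Problem Formulation

We scale the retail price and the maximum demand to one. The supplier has unit cost $c\in[0,1)$. Demands $\xi_1,\xi_2,\ldots$ are i.i.d. from a distribution $F_0$ on $[0,1]$. In period $t$ the retailer has seen $\xi_1,\ldots,\xi_t$, with empirical distribution $\hat F_t$. This indexing omits the first period of ZZH, in which he has no data.

The supplier posts $w_t\in[0,1]$, observes the order $q_t$ and earns $(w_t-c)q_t$. A policy $\pi$ chooses $w_t$ from past prices and orders, possibly at random.

We write $d_K$ for the Kolmogorov distance and $S_F(x)=\mathbb P_F(\xi\ge x)$. We abbreviate $S_0=S_{F_0}$ and $S_t=S_{\hat F_t}$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$.

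### 2.1. Retailer Model

The retailer's worst-case revenue from stocking $x$ is
$$
U_t(x)=\inf\Big\{\mathbb E_G[\min\{x,\xi\}]:\ G\ll\hat F_t,\ \ \mathbb E_{\hat F_t}\big[\phi(dG/d\hat F_t)\big]\le\epsilon_t\Big\}.
$$

**Assumption 1.** The function $\phi$ is convex on $[0,\infty)$ and infinitely differentiable near $1$, with $\phi(1)=0$ and $\phi''(1)>0$. The radius is $\epsilon_t=\rho t^{-a}$, where $\rho>0$ and $a\ge1$.

This covers the three divergences in ZZH and their radius, for which $a=1$. By subtracting a linear term and rescaling $\rho$, we may assume $\phi'(1)=0$ and $\phi''(1)=1$. We put $r_t=\sqrt{2\epsilon_t}$.

The lot size $h$ is zero or the reciprocal of an integer. The set of admissible orders is $\mathcal Q=[0,1]$ if $h=0$, and $\mathcal Q=\{0,h,\ldots,1\}$ otherwise. At price $w$, the retailer takes the smallest maximizer of $U_t(x)-wx$ and rounds it down to $\mathcal Q$. We denote the result by $q_t(w)$.

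### 2.2. Supplier's Regret

We use the clairvoyant benchmark in Eq. (3) of ZZH:
$$
\mathrm{Reg}(\pi,T)=\mathbb E\sum_{t=1}^T\Big(\sup_{w\in[0,1]}(w-c)q_t(w)-(w_t-c)q_t(w_t)\Big).
$$
In their DRO example, ZZH evaluate the benchmark at a worst-case distribution. By the proof of Lemma 1(i), this changes it by $O(\sqrt T)$ in total, which does not affect their rates.

If the retailer knew $F_0$, the supplier could earn $\Pi_0(x)=x(S_0(x)-c)$ by selling $x$. For independent $\xi,\xi'\sim F$, define
$$
\sigma_F^2(x)=\mathrm{Var}_F(\min\{x,\xi\}),\qquad v_F(x)=\tfrac12\,\mathbb E_F\big[(\xi-\xi')^2\,\mathbf 1\{\xi<x,\ \xi'<x\}\big].
$$
Both are nondecreasing in $x$, and $\sigma_F^2\ge v_F$.

**Assumption 2.** For some $\eta>0$ and $x_0\in(0,1-\eta]$, we have $v_{F_0}(x_0)\ge\eta$ and $\Pi_0(x)\le\max\Pi_0-\eta$ for all $x\in[0,x_0+\eta]$.

Let $\mathcal F_\eta$ be the class of such $F_0$. Because $\Pi_0$ is upper semicontinuous, $F_0$ belongs to some $\mathcal F_\eta$ exactly when at least two support points lie strictly below the smallest maximizer of $\Pi_0$. The assumption implies that $x_0$, $\mathbb P(\xi<x_0)$ and $\max\Pi_0$ are all at least $\eta$.

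## 3. Structure of the Robust Retailer's Orders

The function $U_t$ is concave. Let $W_t(x)$ be its left derivative at $x\in(0,1]$. For positive $x\in\mathcal Q$,
$$
w<W_t(x)\ \Longrightarrow\ q_t(w)\ge x\ \Longrightarrow\ w\le W_t(x).\tag{1}
$$
Put $\Pi_t(x)=x(W_t(x)-c)$ and $\Pi_t(0)=0$. By (1), a period with order $q$ earns at most $\Pi_t(q)$, and the clairvoyant earns $\Pi_t^*=\max_{x\in\mathcal Q}\Pi_t(x)$. We call $x\in\mathcal Q$ *$\Delta$-optimal* in period $t$ if $\Pi_t(x)\ge\Pi_t^*-\Delta$.

Write $W(x;F,r)$ for the same derivative when the ball has center $F$ and radius $r^2/2$.

**Lemma 1.** *Fix $\gamma>0$. There are $r_0,C>0$, depending only on $\phi$ and $\gamma$, such that the following hold for $r,r'\in(0,r_0]$.*

*(i) $|W(x;F,r)-S_F(x)|\le Cr$ for all $x$ and $F$.*

*(ii) On the pairs $(x,F)$ with $\sigma_F^2(x)\ge\gamma$, we have $W(x;F,r)=S_F(x)\,(1-r\,g(x;F,r))$, where $|g|\le C$ and*
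$$|g(x;F,r)-g(x';F',r')|\le C\big(|x-x'|+d_K(F,F')+|r-r'|\big).$$

*(iii) If $v_F(x)\ge\gamma$ and $x'\ge x$, then $g(x';F,r)-g(x;F,r)\ge\gamma(x'-x)$.*

Let $K_t(x)=tS_t(x)$ count the demands that are at least $x$. Wherever part (ii) applies,
$$
Y_t(x):=tW_t(x)=K_t(x)-\Theta_t(x),\qquad \Theta_t(x):=K_t(x)\,r_t\,g(x;\hat F_t,r_t).
$$
Since $d_K(\hat F_t,\hat F_{t+1})\le1/t$ and $|r_{t+1}-r_t|=O(r_t/t)$, the offset $\Theta_t(x)$ changes by $O(r_t)$ in one period. Thus
$$
Y_{t+1}(x)-Y_t(x)=\mathbf 1\{\xi_{t+1}\ge x\}+O(r_t).\tag{2}
$$

This explains the policy. Suppose the supplier knows $Y_t(x)$ to within $O(r_t)$. In the next period she prices just above the lower of the two possibilities in (2). If the order is at least $x$, the count has risen. Otherwise it has not, and she has overshot the price $W_{t+1}(x)$ by only $O(r_t/t)$. By part (iii), $W_{t+1}$ decreases at rate $\Omega(r_t)$, so the order falls by only $O(1/t)$.

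The radius cancels in this calculation. Under SAA there is no ramp, and the same overshoot loses a whole gap of the support.

## 4. Pricing against a Robust Retailer

We call the policy $\pi_{\text{CLIMB}}$, for **C**ount **L**earning **I**n **M**ultiscale **B**locks. Its inputs are $c$, $h$ and $a$. It restarts on each *epoch* $[N,2N)$, where $N$ is a power of two. In this epoch, set
$$
L=\log N,\quad A=\log\log N,\quad \bar r=N^{-a/2},\quad \theta=A\bar r,\quad R=\lceil\log_2(4A^3L^2)\rceil.
$$
The role of $A$ is to exceed the unknown problem constants eventually.

At *level* $k$, the epoch is divided into $2^k$ *blocks* of length $H_k=N2^{-k}$. The last level $\bar k$ is the largest $k$ with $H_k\ge\max\{L,(hN)^{2/3}\}$. The price, quantity and offset tolerances at level $k$ are
$$
\delta_k=\frac{A\sqrt{LH_k}}N,\qquad \ell_k=ALN\delta_k^2=A^3L^22^{-k},\qquad \lambda_k=\theta N\ell_k.
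$$
We will often use
$$
N\delta_k\ge AL,\qquad \ell_k\ge A^2L^2\delta_k,\qquad \bar rH_k\le\sqrt{H_k},\qquad A\delta_0+\lambda_0/N=o(1).\tag{3}
$$

### 4.1. Exploration Phase of $\pi_{\text{CLIMB}}$

The first routine scans a range of prices. It takes longer steps where the profit is below a target $z$.

> **Algorithm 1: SWEEP$(w_-,w_+,z,\delta)$.**
> Start at $w=w_-$. While $w\le w_+$: post $w$, observe $q$, record $(w,q)$, and set
> $$w\leftarrow w+\delta+\tfrac12\big(z-(w-c)q\big)^+.$$

The second routine finds $W_t(x)$. It is given a lower bound $\underline w$ on this price and a *phase* $\omega$, which estimates $Y_t(x)$ modulo one to within $\lambda$. To *ask* $y$ in period $t$ means to post $y/t$. The answer is *yes* if $q_t\ge x$ and *no* otherwise.

> **Algorithm 2: LOCATE$(x,\omega,\lambda,\underline w)$, started in period $t_0$.**
> Let $y_0$ be the largest point of $\omega+\mathbb Z$ that is at most $t_0\underline w$. Set $l=y_0-\lambda$ and $u=y_0+\lambda$.
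>
> 1. Ask $u$. If yes, add one to $l$ and $u$ and repeat Step 1. If no, go to Step 2.
> 2. Ask $m=(l+u)/2$. If no, set $u\leftarrow m$ (a *halving*) and go to Step 1. If yes, go to Step 3.
> 3. Ask $u$. If no, set $l\leftarrow m-\theta$ (a *halving*). If yes, add one to $l$ and $u$. Go to Step 1.
>
> Between consecutive periods, set $l\leftarrow l-\theta$ and $u\leftarrow u+\theta$. Stop at the $R$th halving, say in period $\tau$. Return the phase $l$ and the price $\hat w=l/\tau$.

Each block runs an *update*. A completed update produces a *summary*, consisting of a target $z$ and a list of *anchors* $x\in\mathcal Q$, each with a phase $\omega$.

**Update at level zero.** Let $I=\lceil\log_2(1/\delta_0)\rceil$ and $z=-3\cdot2^I\delta_0$. For $\delta=2^I\delta_0,2^{I-1}\delta_0,\ldots,\delta_0$, run SWEEP$(c,1,z,\delta)$ and then reset $z$ to the best profit in that sweep minus $6\delta$. Retain only the records of the last sweep.

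**Update at level $k\ge1$.** Let $z$ be the target of the parent block. For each of its anchors $x$, with phase $\omega$, run
$$
\text{LOCATE}\Big(x,\ \omega,\ \lambda_{k-1},\ c+\frac{z-2A\delta_{k-1}}x\Big)
\quad\text{and then}\quad
\text{SWEEP}\Big(c+\frac z{x+2\ell_{k-1}},\ \hat w-\delta_k,\ z,\ \delta_k\Big).
$$

**Forming the summary at level $k\ge0$.** The new target is the best recorded profit minus $6\delta_k$. A recorded order is *kept* if its profit reached this target.

For each *cell* $[j\ell_k,(j+1)\ell_k)$ that contains a kept order, let $q$ be the smallest one. The cell's anchor is the smallest point of $\mathcal Q$ that is at least $q-A\delta_k$. Its phase is zero if $k=0$. Otherwise it is the phase returned just before the sweep that recorded $q$.

### 4.2. Exploitation Phase and Regret Bound

> **Algorithm 3: CLIMB.**
> Among the blocks containing the current period, find the longest one whose update is unfinished, and continue that update. An update is abandoned when its block ends.
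>
> If all these updates are finished, post $w-\delta_{\bar k}$, where $(w,q)$ is the most profitable record of the current level-$\bar k$ block.
>
> If $N<16$, or if an instruction is undefined or asks for a price outside $[0,1]$, post $c$ for the rest of the epoch.

Since blocks are nested, each update occupies consecutive periods and starts only after its parent's update is complete.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $h\le\eta/4$. There is a constant $C$, depending only on $\eta,\phi,\rho$ and $a$, such that for all $T\ge2$,*
$$
\mathrm{Reg}(\pi_{\text{CLIMB}},T)\le C\big(\log^6T+(hT)^{1/3}\log^2T\big).
$$

The theorem concerns rates. Its constant is large because the proof waits for $A$ to exceed the problem constants.

### 4.3. Proof Outline of Theorem 1

Fix an epoch. Here and in Section EC.2, $C$ denotes constants depending only on $\eta,\phi,\rho$ and $a$, and $N$ exceeds a threshold depending on the same parameters. Earlier epochs contribute a constant.

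Let $n_0=\lceil AL\rceil$ and $K_0=0$. Let $\mathcal E$ be the event that both of the following hold.

- (E1) For all $t<t'$ in $\{0\}\cup[N,2N]$, we have $\sup_x|K_{t'}(x)-K_t(x)-(t'-t)S_0(x)|\le2\sqrt{(t'-t)L}$.
- (E2) Every $n_0$ consecutive demands among $\xi_N,\ldots,\xi_{2N}$ include five consecutive values below $x_0$.

**Lemma 2.** *We have $\mathbb P(\mathcal E)\ge1-1/N$. On $\mathcal E$, the following hold for all periods $t,t'$ of the epoch and all $x,x'\in[x_0,1]$.*

*(a) $\Pi_t^*\ge\eta/2$. Every $\eta/4$-optimal $q$ satisfies $q>x_0+\eta$ and $c+\eta/4\le W_t(q)\le1-\eta/2$.*

*(b) If $t$ and $t'$ lie in one level-$k$ block, then $|W_t(x)-W_{t'}(x)|<\delta_k$ and $|\Pi_t^*-\Pi_{t'}^*|<\delta_k$.*

*(c) $|\Theta_t(x)|\le C\bar rN$ and $|\Theta_{t+1}(x)-\Theta_t(x)|<\theta$.*

*(d) If $x$ is $\eta/4$-optimal and $x'\le x$, then $W_t(x')\ge W_t(x)+\bar r(x-x')/C$.*

*(e) If $x$ and $x'$ are $\Delta$-optimal with $\Delta\le\eta/4$, then*
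$$|\Theta_t(x)-\Theta_t(x')|\le C\bar rN(|x-x'|+\Delta),\qquad |x-x'|\le C(|S_t(x)-S_t(x')|+\Delta).$$

Let $\|\cdot\|$ denote distance to the nearest integer. The summary of a level-$k$ block $B$ is *valid* if, for all $t\in B$:

- (V1) $\Pi_t^*-11\delta_k\le z\le\Pi_t^*-5\delta_k$.
- (V2) Every anchor $x$ has $\Pi_t(x)>z-2A\delta_k$.
- (V3) Every optimal quantity of period $t$ lies in $[x,x+2\ell_k]$ for some anchor $x$.
- (V4) Every anchor $x$ with phase $\omega$ has $\|Y_t(x)-\omega\|<\lambda_k$.

The next three lemmas hold on $\mathcal E$. Their regret bounds also cover abandoned runs.

**Lemma 3.** *Suppose SWEEP runs in a level-$k$ block $B$ with $\delta\ge\delta_k$, $w_-\ge c$ and $w_+\le1$. Suppose $\Pi_t^*-22\delta\le z\le\Pi_t^*-3\delta$ for all $t\in B$.*

*(i) Its regret, excluding its last period, is at most $22(w_+-w_-)^+$.*

*(ii) Let $x^*$ be optimal in a period $t\in B$, with $W_t(x^*)-3\delta\in[w_-,w_+]$. If the sweep finishes, it records a pair with $q\ge x^*$ and $(w-c)x^*\ge\Pi_t^*-5\delta$.*

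**Lemma 4.** *If the parent of a level-$k$ block has a valid summary, each call to LOCATE in the block has regret at most $CA^3L(\ell_k+h)$. If the call returns, then $0\le Y_\tau(x)-l\le3\theta H_k\le N\delta_k$.*

For a level-$k$ block $B$, let $Z_B$ be the number of level-$k$ cells that contain a $12\delta_k$-optimal quantity in the first period of $B$. This number depends only on the demands.

**Lemma 5.** *Every completed update of a block $B$ gives a valid summary with at most $Z_B$ anchors. The level-zero update has regret at most $CL$. The update of a level-$k$ block with parent $B'$ has regret at most $CA^3L(\ell_k+h)Z_{B'}$.*

The last lemma shows that sampling noise leaves few competing cells, however flat $\Pi_0$ may be.

**Lemma 6.** *For every block $B$, we have $\mathbb E[Z_B\mathbf 1_{\mathcal E}]\le C$.*

**Part I of the regret: exploration.** We have $\sum_{k\le\bar k}2^k\ell_k\le CA^3L^3$ and $\sum_{k\le\bar k}2^kh\le2hN/H_{\bar k}\le2(hN)^{1/3}$. By Lemmas 5 and 6, the expected regret of all updates on $\mathcal E$ is at most
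$$
C\big(A^6L^4+A^3L(hN)^{1/3}\big).\tag{4}
$$

**Part II of the regret: exploitation.** By (V1), the best record $(w,q)$ of a last-level block has profit at least $\Pi_t^*-5\delta_{\bar k}$ for every $t$ in the block. By (1) and Lemma 2(a,b), the price $w-\delta_{\bar k}$ exceeds $c$ and induces an order of at least $q$ throughout the block. Exploitation therefore costs at most $6N\delta_{\bar k}\le CA(L+\sqrt L(hN)^{1/3})$ on $\mathcal E$.

**Combining the two parts.** Regret is at most one per period, so the complement of $\mathcal E$ contributes at most one. Hence (4), with a larger $C$, bounds the whole epoch. Summing over powers of two $N\le T$ and using $A^6=O(L)$ proves Theorem 1. $\square$

## 5. Lower Bounds

**Theorem 2.** *Let $F_0$ have finite support $y_1<\cdots<y_M$. Suppose $\Pi_0$ has a unique maximizer $x^*=y_m\in\mathcal Q$, with $m\ge2$. Let Assumption 1 hold, except that $\rho=0$ (SAA) is allowed. There are $\kappa>0$ and $T_0$, independent of $h$, such that for $T\ge T_0$ every policy $\pi$ satisfies:*

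*(i) $\mathrm{Reg}(\pi,T)\ge\kappa(\log T+(hT)^{1/3})$.*

*(ii) $\mathrm{Reg}(\pi,T)\ge\kappa T^{1/3}$ if $m=2$ or $\rho=0$.*

*The policy may depend on $F_0,\phi,\rho$ and $a$.*

**Example 1.** Let $p=(1-c)/10$, and let demand equal $0$, $\frac12$ and $1$ with probabilities $p$, $p$ and $1-2p$. Then $\Pi_0(x)$ equals $0.9(1-c)x$ on $[0,\frac12]$ and $0.8(1-c)x$ on $(\frac12,1]$. Its unique maximizer is $y_3=1$, so both theorems apply.

For $h=0$, every policy loses $\Omega(T^{1/3})$ against the SAA retailer. Against a retailer with radius $\rho t^{-a}$, the regret is $O(\log^6T)$ for every fixed $\rho>0$ and $a\ge1$.

The example belongs to $\mathcal F_\eta$ for small $\eta$, which gives the minimax rate.

**Corollary 1.** *Under Assumption 1, for every sufficiently small $\eta>0$ and uniformly in $h\le\eta/4$,*
$$
\inf_\pi\ \sup_{F_0\in\mathcal F_\eta}\mathrm{Reg}(\pi,T)=\tilde\Theta\big(1+(hT)^{1/3}\big).
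$$

## 6. Conclusion

Under Assumption 2, the retailer with the weakest guarantee in ZZH can be priced against almost perfectly. His orders respond continuously to small overshoots, and his data enter his decisions mainly through integer counts. A variation budget records neither property. Rounding orders to a lot size $h$ hides the small responses and costs the supplier about $(hT)^{1/3}$.

Two questions remain. One is the exact power of $\log T$ when $h=0$. The other is whether the same rate is possible without knowing the decay exponent $a$.

# Electronic Companion

## EC.1. Additional Material for Section 3

### Proof of Lemma 1

(i) Convexity and $\phi''(1)=1$ give $\phi(y)\ge\min\{(y-1)^2,|y-1|\}/C$. Every $G$ in the ball therefore has $\mathbb E_F|dG/dF-1|\le Cr$, and so $|S_G-S_F|\le Cr$.

Let $U$ be the robust revenue. For $x'<x$, the difference $U(x)-U(x')$ lies between the infimum and the supremum over $G$ of $\int_{x'}^xS_G$. Divide by $x-x'$, let $x'\uparrow x$, and use the left continuity of $S_F$.

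(ii) We construct the worst-case distribution. Let $\psi$ be the inverse of $\phi'$ near $0$, so that $\psi(0)=\psi'(0)=1$. Define $f=(f_1,f_2)$ by
$$
f_1(r,y)=\frac{\psi(ry)-1}r,\qquad f_2(r,y)=\frac{2\phi(\psi(ry))}{r^2}-1.
$$
For bounded $y$, these functions extend smoothly to $r=0$, with $f(0,y)=(y,y^2-1)$.

Let $\mathcal V$ be the set of laws on $[0,1]$ with variance at least $\gamma/2$. It is convex because variance is concave in the law. For $\nu\in\mathcal V$ with mean $\mu$ and standard deviation $\sigma$, consider the following equation in $p=(\alpha,\beta)$:
$$
\Phi(p,r,\nu):=\int f(r,\alpha-\beta z)\,\nu(dz)=0.
$$
At $r=0$ it has the root $(\mu/\sigma,1/\sigma)$, with Jacobian $\begin{pmatrix}1&-\mu\\0&2\sigma\end{pmatrix}$. The root, the inverse Jacobian, and the nearby derivatives of $\Phi$ in $(p,r)$ are bounded uniformly over $\mathcal V$. The implicit function theorem therefore gives a locally unique root $p(r,\nu)$ for $r\le r_0$, with $r_0$ independent of $\nu$. At this root, $\beta>0$, $|\partial_rp|\le C$, and the inverse Jacobian is bounded.

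Along a segment $\nu_s=(1-s)\nu+s\nu'$ in $\mathcal V$,
$$
\partial_sp(r,\nu_s)=-(D_p\Phi)^{-1}\int f(r,\alpha-\beta z)\,(\nu'-\nu)(dz).\tag{EC.1}
$$
The integrand is $C$-Lipschitz in $z$. Hence $p(r,\cdot)$ is $C$-Lipschitz in the 1-Wasserstein distance.

Now let $\nu$ be the law of $Z=\min\{x,\xi\}$ under $F$, and put $\Lambda_x=\psi(r(\alpha-\beta Z))$. For small $r_0$ this is positive, and $\Phi=0$ says that $\mathbb E_F\Lambda_x=1$ and $\mathbb E_F\phi(\Lambda_x)=r^2/2$. For any feasible likelihood ratio $\Lambda$, convexity gives
$$
0\ge\mathbb E_F[\phi(\Lambda)-\phi(\Lambda_x)]\ge\mathbb E_F[r(\alpha-\beta Z)(\Lambda-\Lambda_x)]=-r\beta\,\mathbb E_F[Z(\Lambda-\Lambda_x)].
$$
Thus $\Lambda_x$ attains $U(x)$. For $x'$ slightly below $x$, put $D=\min\{x,\xi\}-\min\{x',\xi\}$. Then
$$
\mathbb E_F[\Lambda_xD]\le U(x)-U(x')\le\mathbb E_F[\Lambda_{x'}D].
$$
As $x'\uparrow x$, we have $\Lambda_{x'}\to\Lambda_x$ uniformly and $D/(x-x')\to\mathbf 1\{\xi\ge x\}$ boundedly. It follows that $W(x;F,r)=S_F(x)\psi(r(\alpha-\beta x))$.

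This is the stated formula with $g=-f_1(r,\alpha-\beta x)$. The laws associated with $(x,F)$ and $(x',F')$ are within Wasserstein distance $|x-x'|+d_K(F,F')$, which gives the Lipschitz bound.

(iii) Let $m_i(x)=\mathbb E_F[(x-\xi)^i\mathbf 1\{\xi<x\}]$. Then
$$
\sigma_F^2=m_2-m_1^2,\qquad v_F=m_0m_2-m_1^2,\qquad g(x;F,0)=m_1/\sigma_F.
$$
Since $m_1'=m_0$ and $m_2'=2m_1$ almost everywhere, the derivative of $g(\cdot;F,0)$ is $v_F/\sigma_F^3$. This is at least $8\gamma$ on $[x,1]$, because $\sigma_F\le1/2$.

Replacing $r$ by $0$ in (EC.1) changes the matrix by $O(r)$ and the integrand by a $Cr$-Lipschitz function. So $p(r,\cdot)-p(0,\cdot)$ is $Cr$-Lipschitz, as well as bounded by $Cr$. Also, $f_1(r,y)-y$ is $Cr$-Lipschitz in $y$. Hence $g(\cdot;F,r)-g(\cdot;F,0)$ is $Cr$-Lipschitz. Reducing $r_0$ proves the claim. $\square$

## EC.2. Additional Material for Section 4

### Proof of Lemma 2

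For $n$ i.i.d. samples, $\mathbb P(d_K(\hat F_n,F_0)>y)\le2e^{-2ny^2}$ (Massart 1990). Each of the $O(N^2)$ inequalities in (E1) thus fails with probability at most $2N^{-8}$. Condition (E2) fails with probability at most $2N(1-\eta^5)^{\lfloor n_0/5\rfloor}\le N^{-2}$. This proves the probability bound.

On $\mathcal E$ we have $d_K(\hat F_t,F_0)\le2\sqrt{L/N}$. The moments $m_i$ above are Lipschitz in $d_K$, so $v_{\hat F_t}(x_0)\ge\eta/2$. Lemma 1 therefore applies on $[x_0,1]$ with $\gamma=\eta/2$. Write $g_t(x)=g(x;\hat F_t,r_t)$.

(a) Lemma 1(i) gives $\sup|\Pi_t-\Pi_0|=o(1)$. Rounding down a maximizer of $\Pi_0$ loses at most $h\le\eta/4$. Hence $\Pi_t^*\ge\max\Pi_0-\eta/4-o(1)\ge\eta/2$.

An $\eta/4$-optimal $q$ has $\Pi_0(q)>\max\Pi_0-\eta$, so $q>x_0+\eta$. Moreover, $W_t(q)-c\ge\Pi_t(q)\ge\eta/4$ and $W_t(q)\le S_0(x_0)+o(1)\le1-\eta/2$.

(b) For $t<t'$,
$$
t'(S_{t'}-S_t)=\big(K_{t'}-K_t-(t'-t)S_0\big)+(t'-t)(S_0-S_t).
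$$
Thus $d_K(\hat F_t,\hat F_{t'})\le4\sqrt{LH_k}/N$. Also, $|r_t-r_{t'}|\le C\bar rH_k/N$. Lemma 1(ii) and (3) give $|W_t(x)-W_{t'}(x)|\le C\sqrt{LH_k}/N<\delta_k$. The bound for $\Pi^*$ follows because the maximizers lie in $[x_0,1]$.

(c) This follows from $|g_t|\le C$ and (2), once $A$ is large.

(d) For $x'\le x$,
$$
W_t(x')-W_t(x)=\big(S_t(x')-S_t(x)\big)\big(1-r_tg_t(x')\big)+r_tS_t(x)\big(g_t(x)-g_t(x')\big).\tag{EC.2}
$$
Both terms are nonnegative. By (a) and Lemma 1(i), $S_t(x)\ge\eta/8$. Now apply Lemma 1(iii) to the second term.

(e) In the identities $W_t(x)=c+\Pi_t(x)/x$ and $x=\Pi_t(x)/(W_t(x)-c)$, the denominators are bounded below by (a). So each of $|x-x'|$ and $|W_t(x)-W_t(x')|$ is at most $C$ times the other, plus $C\Delta$. By (EC.2),
$$
\tfrac12|S_t(x)-S_t(x')|\le|W_t(x)-W_t(x')|\le2|S_t(x)-S_t(x')|+C\bar r|x-x'|.
$$
The right inequality gives the second claim, since $\bar r=o(1)$. The left inequality gives the first, since $|\Theta_t(x)-\Theta_t(x')|\le C\bar rN(|S_t(x)-S_t(x')|+|x-x'|)$. $\square$

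### Proof of Lemma 3

(i) The regret at a posted price $w$ is at most $22\delta+(z-(w-c)q)^+$. This is at most $22$ times the following price increment. Sum the increments.

(ii) Put $w^\circ=W_t(x^*)-3\delta$, so that $(w^\circ-c)x^*\ge\Pi_t^*-3\delta\ge z$. Let $w$ be the last posted price that is at most $w^\circ$. By (1) and Lemma 2(b), its order satisfies $q\ge x^*$. Hence $z-(w-c)q\le w^\circ-w$.

The next price, whether posted or not, exceeds $w^\circ$. Therefore $w^\circ-w<\delta+\frac12(w^\circ-w)$, which gives $w>W_t(x^*)-5\delta$. $\square$

### Proof of Lemma 4

Write $Y_t=Y_t(x)$ and $X_t=\mathbf 1\{\xi_t\ge x\}$. By (V1) and (V2), throughout the block $x$ is $CA\delta_k$-optimal and $0<W_t(x)-\underline w\le CA\delta_k$. In particular, Lemma 2(a) applies to $x$.

By (1), a yes to $y$ implies $Y_t\ge y$, and a no implies $Y_t\le y$. By Lemma 2(c),
$$
|Y_{t+1}-Y_t-X_{t+1}|<\theta.\tag{EC.3}
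$$

*Correctness.* We claim that $Y_t\in(l,u)+\mathbb Z_{\ge0}$ at the start of each period. Initially $y_0\le Y_{t_0}$, so the nearest point of $\omega+\mathbb Z$ to $Y_{t_0}$ is at least $y_0$. By (V4), its distance from $Y_{t_0}$ is less than $\lambda_{k-1}$. This proves the claim at $t_0$.

An answer changes the interval in one of three ways.

- A yes to $u$ excludes $Y_t\in(l,u)$, which justifies the shift by one.
- A no in Step 2 gives $l<Y_t\le m$.
- A no in Step 3 gives $m-\theta\le Y_{t-1}-\theta<Y_t\le u$.

After each answer, therefore, $Y_t\in[l,u]+\mathbb Z_{\ge0}$. After a halving, $Y_t\in[l,u]$. By (EC.3), widening the interval restores the claim in the next period.

After $n$ widenings and $i$ halvings, induction gives $u-l\le2\lambda_{k-1}2^{-i}+2n\theta$. Here $n\le H_k$ and $\lambda_{k-1}=2\lambda_k=2A^3L^2\theta H_k$. So the width is always at most $5\lambda_k$, and it is at most $3\theta H_k$ on return. By (3), $3\theta H_k\le3A\sqrt{H_k}\le N\delta_k$.

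*Duration.* Let $d_t=Y_t-u$ at the start of period $t$. If $d_t<0$, asking $u$ gives a no. By (EC.3):

- after a yes to $u$, we have $d_{t+1}<d_t-1+X_{t+1}$;
- after any no, we have $d_{t+1}<X_{t+1}$;
- after a yes in Step 2, we have $d_{t+1}<d_t+X_{t+1}$.

Initially $d_{t_0}\le CAN\delta_k$. Until the first no, $d_t$ decreases, and it falls by at least one at each demand below $x_0$. By (E2), the first no comes within $Cn_0AN\delta_k$ periods.

Step 2 always follows a no, so $d_t<2$ from the first no onward. Consider such a period $t$ with $X_{t+1}=\cdots=X_{t+5}=0$. If the answers in periods $t,t+1,t+2$ are all yes, then $u$ is asked in periods $t+1,t+2,t+3$, and $d_{t+3}<0$. So some period $t'\in[t,t+3]$ has a no.

This no is either a halving or occurs in Step 1. In the latter case $d_{t'+1}<0$. Then either Step 2 gives a halving, or $d_{t'+2}<0$ and Step 3 gives one. Thus a halving occurs by period $t+5$. By (E2), the call ends within $R(n_0+1)\le CA^2L$ periods of the first no.

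*Regret.* Every value $y$ that is asked lies in $[l,u]$, and $l<Y_t$. So $-d_t-5\lambda_k\le y-Y_t\le5\lambda_k$. By (3) and Lemma 2(a), every price lies in $[c,1]$.

Before the first no, the order is at least $x$ and the price is at least $W_t(x)-CA\delta_k$. These periods cost at most $Cn_0A^2N\delta_k^2\le CA^2\ell_k$ in total. A later yes costs at most $CA\delta_k+(5\lambda_k+2)/N\le C\ell_k$.

At a no, the price satisfies $W_t(x)\le w\le W_t(x)+5A\bar r\ell_k$. Let $C_1$ be the constant in Lemma 2(d), and put $x'=x-6C_1A\ell_k$.

- If $x'\ge x_0$, then $W_t(x')>w$. The order is at least $x'-h$, so the regret is at most $CA\ell_k+h$.
- If $x'<x_0$, then $6C_1A\ell_k>\eta$. The same bound holds because regret is at most one.

Multiplying by $CA^2L$ periods completes the proof. $\square$

### Proof of Lemma 5

We use induction on the level. We first bound the regret of the update and establish the following property of a completed update:

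$(\ast)$ For every $t\in B$ and every $x^*$ optimal in period $t$, some record has $q\ge x^*$ and $(w-c)x^*\ge\Pi_t^*-5\delta_k$.

*Level zero.* The initial target satisfies the hypothesis of Lemma 3, because $2^I\delta_0\ge1$. Suppose the hypothesis holds for the sweep with step $\delta$, and let $x^*$ be optimal in period $t$.

If $W_t(x^*)-3\delta\ge c$, Lemma 3(ii) gives a profit of at least $\Pi_t^*-5\delta$. Otherwise $\Pi_t^*<3\delta$, and the first price $c$ gives such a profit. No profit exceeds $\Pi_t^*+\delta$, by Lemma 2(b). The next target thus lies in $[\Pi_t^*-11\delta,\Pi_t^*-5\delta]$, so the hypothesis holds for step $\delta/2$.

There are $O(L)$ sweeps, each with regret at most $23$. In the last one, $W_t(x^*)-3\delta_0\ge c$ by Lemma 2(a). This gives $(\ast)$.

*Level $k\ge1$.* The parent's target $z$ satisfies the hypothesis of Lemma 3, and $z\ge\eta/4$. Consider the sweep for a parent anchor $x$. By Lemma 4 and Lemma 2(b), for all $t\in B$,
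$$
W_t(x)-3\delta_k<w_+<W_t(x).
$$
Every order in this sweep is therefore at least $x$. Both $w_+-w_-$ and the regret of any one period are at most
$$
\frac{\Pi_t^*}x-\frac z{x+4\ell_k}\le C\ell_k.
$$
By Lemma 3(i), the sweep costs at most $C\ell_k$. Adding Lemma 4 and summing over the parent's anchors gives the regret bound. Since $(w_--c)q\le\Pi_t^*\le z+C\delta_k$, every order in this sweep also satisfies
$$
x\le q\le x+C\ell_k.\tag{EC.4}
$$

Given $t$ and $x^*$, choose a parent anchor $x$ by (V3), and put $w^\circ=W_t(x^*)-3\delta_k$. We have $w^\circ<w_+$ because $x\le x^*$. We have $w^\circ\ge w_-$ because $(w^\circ-c)x^*\ge z$ and $x^*\le x+2\ell_{k-1}$. Lemma 3(ii) gives $(\ast)$.

*Validity at any level.* Let $z'$ be the new target. By $(\ast)$ and Lemma 2(b), the best recorded profit lies in $[\Pi_t^*-5\delta_k,\Pi_t^*+\delta_k]$ for all $t\in B$. This proves (V1).

A kept order $q$ is $11\delta_k$-optimal when it is recorded. By Lemma 2(a,b), $\Pi_t(q)>z'-\delta_k$ throughout $B$. So $q$ is $12\delta_k$-optimal throughout $B$, and there are at most $Z_B$ anchors. An anchor $x'\in[q-A\delta_k,q]$ has $\Pi_t(x')\ge\Pi_t(q)-A\delta_k$, because $W_t$ is nonincreasing. This proves (V2).

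The record in $(\ast)$ is kept. It satisfies $(w-c)(q-x^*)\le6\delta_k$ and $w-c\ge\eta/4$, so $q-x^*\le A\delta_k$. As $x^*\in\mathcal Q$, the anchor $x'$ of the cell containing $q$ satisfies $x'\le x^*$. Also, $x^*\le q\le x'+A\delta_k+\ell_k\le x'+2\ell_k$. This proves (V3).

At level zero, (V4) follows from $\|Y_t(x')\|\le|\Theta_t(x')|\le C\bar rN<\lambda_0$. At a later level, suppose $x'$ comes from the sweep for the parent anchor $x$, whose LOCATE call returned $l$ in period $\tau$. By (EC.4) and (3), $|x'-x|\le C\ell_k$. Both quantities are $CA\delta_k$-optimal. Since counts are integers, Lemma 2(c,e) and Lemma 4 give
$$
\begin{aligned}
\|Y_t(x')-l\|&\le|\Theta_t(x')-\Theta_\tau(x')|+|\Theta_\tau(x')-\Theta_\tau(x)|+|Y_\tau(x)-l|\\
&\le\theta H_k+C\bar rN\ell_k+3\theta H_k\ \le\ C\bar rN\ell_k\ <\ \lambda_k.
\end{aligned}
$$
The last step uses $\lambda_k=A\bar rN\ell_k$ and $A>C$. This proves (V4). $\square$

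### Proof of Lemma 6

Let $t$ be the first period of $B$, and write $\delta=\delta_k$ and $\ell=\ell_k$. If $\ell\ge1/4$, then $Z_B\le5$, so assume $\ell<1/4$. We show that a small change of measure turns a nearly best region into the best one.

*Reduction to uniform samples.* Generate the demands from i.i.d. uniform variables $\zeta_i$ by $\xi_i=\max\{x\in[0,1]:S_0(x)\ge\zeta_i\}$. If $\Gamma$ is the empirical distribution function of $\zeta_1,\ldots,\zeta_t$, then $S_t(x)=\Gamma(S_0(x))$. On $\mathcal Q\cap[x_0,1]$, define
$$
\bar\Pi(x)=x\,\Gamma(S_0(x))-x\big(c+r_tS_0(x)\,g(x;F_0,r_t)\big).
$$
The second term is deterministic. On $\mathcal E$, Lemma 1(ii) gives $|\bar\Pi-\Pi_t|\le C\bar r\sqrt{L/N}\le\delta$.

Let $I_j=[j\ell,(j+1)\ell)$. Let $E_j$ be the event that some $x$ with $S_0(x)\in I_j$ has $\bar\Pi(x)\ge\sup\bar\Pi-14\delta$.

Put $b=30\delta/\eta$. Let $\mathcal D$ be the event that every subinterval of $[0,1]$ of length $b$ contains at least $tb/2$ of the $\zeta_i$, and every $I_j$ contains at most $2t\ell$. Both $tb$ and $t\ell$ are at least $AL$. Chernoff bounds for the $I_j$ and for a grid of mesh $b/8$ give $\mathbb P(\mathcal D^c)\le N^{-2}$.

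On $\mathcal E\cap\mathcal D$, take two $12\delta$-optimal quantities whose $S_0$-values lie in the same $I_j$. Their $S_t$-values differ by at most $2\ell$, so they are within $C\ell$ of each other by Lemma 2(e). Hence $Z_B\le C\sum_j\mathbf 1_{E_j}$ on this event. Since $Z_B\le N$ always, it suffices to bound $\sum_j\mathbb P(E_j\cap\mathcal D)$.

*Change of measure.* For all but three of the $I_j$ that meet $[0,1]$, the interval $I_j^+=[(j-1)\ell,(j+2)\ell)$ lies in $[0,1]$. For such $j$, let $O_j$ be the event
$$
\sup\{\bar\Pi(x):S_0(x)\notin I_j^+\}<\sup\bar\Pi.
$$
Two of these events cannot both hold if their intervals are disjoint. Thus $\sum_j\mathbb P(O_j)\le3$.

Let $\Psi$ be the increasing bijection of $[0,1]$ that is the identity outside $I_j^+$ and has slopes $1+b/\ell$, $1$ and $1-b/\ell$ on its three cells. Then $\Psi(y)=y+b$ on $I_j$.

Replacing each $\zeta_i$ by $\Psi^{-1}(\zeta_i)$ replaces $\Gamma$ by $\Gamma\circ\Psi$. On $\mathcal D$, this raises $\bar\Pi(x)$ by at least $\eta b/2=15\delta$ when $S_0(x)\in I_j$. It leaves $\bar\Pi(x)$ unchanged when $S_0(x)\notin I_j^+$. So it maps $E_j\cap\mathcal D$ into $O_j$.

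The transformed sample has density $\Lambda=\prod_{i\le t}\Psi'(\zeta_i)$. Hölder's inequality gives
$$
\mathbb P(E_j\cap\mathcal D)\le\mathbb E[\Lambda\mathbf 1_{O_j}]\le(\mathbb E\Lambda^L)^{1/L}\,\mathbb P(O_j)^{1-1/L}.
$$
By (3), $Lb/\ell\le1$, and so
$$
\mathbb E\,\Psi'(\zeta_1)^L\le1+2\ell\big(\cosh(Lb/\ell)-1\big)\le1+2L^2b^2/\ell.
$$
Since $\ell=ALN\delta^2$, we obtain $(\mathbb E\Lambda^L)^{1/L}\le\exp(4NLb^2/\ell)\le e^{C/A}\le2$.

Finally, $p^{1-1/L}\le e(p+1/N)$ for $p\in[0,1]$, as one sees by treating $p\ge1/N$ and $p<1/N$ separately. There are at most $N$ indices $j$. Therefore $\sum_j\mathbb P(E_j\cap\mathcal D)\le3+8e$. $\square$

## EC.3. Additional Material for Section 5

### Proof of Theorem 2

Constants here may depend on $F_0,c,\phi,\rho$ and $a$, but not on $h$ or $\pi$. When $\rho=0$ we have $W_t=S_t$, and every use of Lemma 1 or (2) below holds with zero error.

*Loss in one period.* Let $J=[(y_{m-1}+x^*)/2,\ x^*]$ and $w_t^*=W_t(x^*)$. The function $\Pi_0$ consists of finitely many linear pieces through the origin and has a unique maximizer. Its supremum outside $J$ is therefore strictly below $\Pi_0(x^*)$. On $J$, the function $S_t$ is constant and $\sigma_{F_0}^2$ is bounded below.

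By Lemma 1, there is $\gamma>0$ such that, for large $t$ and $d_K(\hat F_t,F_0)\le\gamma$:

- for $x\notin J$, we have $\Pi_t(x^*)-\Pi_t(x)\ge\kappa$;
- for $x\in J$, we have $0\le W_t(x)-w_t^*\le Cr_t(x^*-x)$, and hence $\Pi_t(x^*)-\Pi_t(x)\ge\kappa(x^*-x)$.

In particular, $x^*$ is optimal. If $q_t=x^*$, the regret is $x^*(w_t^*-w_t)\ge0$. If $q_t\in J$ and $q_t<x^*$, then (1) gives $0\le w_t-w_t^*\le Cr_t(x^*-q_t)$. If $q_t\notin J$, the regret is at least $\kappa$. In every case, after reducing $\kappa$,
$$
\text{regret in period }t\ \ge\ \kappa\big(|w_t-w_t^*|+h'\,\mathbf 1\{q_t\ne x^*\}\big),\tag{EC.5}
$$
where $h'=h$.

If $\rho=0$, then $U_t$ is affine on $[y_{m-1},x^*]$. The same is true if $m=2$, because $\min\{x,\xi\}=y_1+(x-y_1)\mathbf 1\{\xi>y_1\}$ on that interval. In these two cases the smallest maximizer is never interior to the interval. Every order other than $x^*$ then lies outside $J$, and (EC.5) holds with $h'=1$.

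*The logarithmic bound.* Condition on the policy's randomness and on $\xi_1,\ldots,\xi_{t-1}$. This determines $w_t$. For large $t$, the event $d_K(\hat F_{t-1},F_0)\le\gamma/2$ has probability at least $1/2$.

On this event, (2) shows that the values of $w_t^*$ for $\xi_t\ge x^*$ and for $\xi_t<x^*$ are at least $1/(2t)$ apart. Both cases have fixed positive probability, since $m\ge2$. By (EC.5), period $t$ has expected regret $\Omega(1/t)$. The total is $\Omega(\log T)$.

*The cube-root bound.* We prove a bound of $\Omega((h'T)^{1/3})$. We may assume that $h'T$ exceeds a large constant, since otherwise the logarithmic bound suffices. Let $H=\lfloor(h'T)^{2/3}\rfloor$. Take $\Omega(T/H)$ disjoint blocks of $2H$ periods in the second half of the horizon.

Consider a block $t_0+1,\ldots,t_0+2H$. Condition on the policy's randomness and on $\xi_1,\ldots,\xi_{t_0}$. With probability at least $1/2$ we have $d_K(\hat F_{t_0},F_0)\le\gamma/2$. In that case (EC.5) holds throughout the block, because $H/T=o(1)$.

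Let $\bar w_t$ be the prices that the policy would post if every order in the block were $x^*$. They are fixed by the conditioning. Either some order differs from $x^*$, or these prices are actually posted. The regret of the block is therefore at least
$$
\kappa\min\Big\{h',\ \sum_t|\bar w_t-w_t^*|\Big\}.
$$

By (2), $tw_t^*-Y_{t_0}(x^*)$ is a binomial variable with parameters $t-t_0$ and $S_0(x^*)$, plus an error of size $O(H/\sqrt T)=o(\sqrt H)$. In the last $H$ periods of the block, each point probability of this binomial is $O(H^{-1/2})$. So there is a constant $\kappa_1>0$ such that each of these periods satisfies
$$
\mathbb P\big(|\bar w_t-w_t^*|<\kappa_1\sqrt H/T\big)\le1/4.
$$

By Markov's inequality, with probability at least $1/2$ this event occurs in at most half of these periods. The sum above is then at least $\kappa_1H^{3/2}/(2T)=\Omega(h')$. Each block thus has expected regret $\Omega(h')$, and the total is $\Omega(h'T/H)=\Omega((h'T)^{1/3})$.

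Taking $h'=h$ and averaging with the logarithmic bound proves (i). Taking $h'=1$ proves (ii). $\square$
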